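# Dynamic regret as a signed area in constrained control of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a constrained nonlinear system adds to the regret of an online convex optimization algorithm that drives it through a reference governor. Existing analyses charge the length of the reference path. We show that, for smooth costs with quadratic growth, the actual charge is a signed area: the integral of the costate along the path of optimal steady states. This area is the same for every reference governor, and it changes sign when the costs arrive in reverse order. Furthermore, under strict dissipativity, no admissible trajectory pays less to first order, even with knowledge of all future costs. Consequently, the minimax dynamic regret over $T$ steps with squared path length $Q$ is $c^\star\sqrt{TQ}+O(1+Q)$, where $c^\star$ is an isoperimetric constant. The regret against the optimal trajectory in hindsight is only $O(1+Q)$, which is optimal. If the optimal steady state can jump, the minimax rate changes to $T^{3/4}Q^{1/4}$. Finally, we illustrate the results on an optimization problem with memory and on a chemical reactor.

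## 1 Introduction

In online convex optimization (OCO), a decision is made before its cost function is known. In control applications, the decision acts through a dynamical system whose states and inputs are constrained. Nonhoff, Köhler, and Müller [1] treat this problem by connecting an arbitrary OCO algorithm to a reference governor (RG) [2] and a stabilizing feedback. For this OCO-RG framework, they bound the dynamic regret with respect to the optimal steady states by
$$\mathcal R_T\le c_0+\mathcal R_T^{\rm OCO}+c_{\rm PL}\mathcal R_T^{\rm PL},\tag{1}$$
where $\mathcal R_T^{\rm OCO}$ and $\mathcal R_T^{\rm PL}$ are the regret and the path length of the OCO algorithm. The last term counts every movement of the reference as a loss, at a price that depends on the RG and the feedback. However, a system that lags behind its reference may also be cheaper than the steady state it is approaching. We therefore ask: *what is the difference $\mathcal R_T-\mathcal R_T^{\rm OCO}$, and how much of it can a better design remove?*

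Bounds that are linear in a path length are the standard in this area. They are known for linear quadratic tracking against the optimal trajectory in hindsight [3,4], and for a robust version of the OCO-RG framework for linear systems [5]. They are regarded as optimal because of a worst-case lower bound in [3]. The recent reduction in [6] likewise assigns a recovery cost to every change of the reference. None of these results identifies the leading term of the regret for a given system and cost sequence.

For slowly varying costs, the sum of the squared increments is much smaller than the path length. Bounds in this squared path length are known for smooth OCO without dynamics [7], and for unconstrained linear quadratic control with a specially synthesized controller [8]. To the best of our knowledge, no such bound is available for constrained nonlinear systems.

In this work, we answer the question for smooth costs with quadratic growth. Our contributions are the following.

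1. The regret equals a line integral determined by the cost sequence, up to an error bounded by $\mathcal R_T^{\rm OCO}$ and the squared path length of the costs (Theorem 1). In particular, $\mathcal R_T^{\rm PL}$ is not needed. Whether the dependence on it could be improved was left open in [1].
2. Under strict dissipativity, the same integral bounds the regret of every admissible trajectory from below (Theorem 2). This yields a squared path length bound against the optimal trajectory in hindsight, which is tight (Corollary 1 and Proposition 3).
3. We determine the minimax regret with its exact leading constant. It is attained by every RG combined with every linearly convergent OCO algorithm (Theorem 3). We also determine the rate when two steady states tie for optimality (Proposition 4).

Several ingredients come from earlier work. The conditions on the RG and the window argument in Lemma 2 are from [1]. Rotated costs and strict dissipativity are tools of economic model predictive control [9,10]. The product of a costate and a change of state is the value of net investment in capital theory [11]. The split into a geometric term and a remainder quadratic in the speed is familiar from slowly driven physical systems [12,13]. The constant $c^\star$ is an analogue of Mañé's critical value [14].

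**Notation.** We use the Euclidean norm on states, inputs, and references. A map is *smooth* if it has a locally Lipschitz derivative. The positive constants $C$ and $c$ may change from line to line. They depend only on the data in the hypotheses in force, and never on $T$ or on the cost and reference sequences. The length of a curve $\gamma$ is $|\gamma|$.

**Organization.** Section 2 states the problem. Section 3 recalls the framework and introduces the line integral. Section 4 contains the regret analysis, Section 5 two examples, and Section 6 concluding remarks. The proofs are collected in the appendices.

## 2 Problem setup

We consider the system
$$x_{t+1}=f(x_t,u_t),\qquad z_t:=(x_t,u_t)\in\mathcal Z,\tag{2}$$
with a given initial state $x_0$ and a compact set $\mathcal Z\subset\mathbb R^n\times\mathbb R^m$. A sequence $z_0,\dots,z_T$ satisfying (2) is an *admissible trajectory*.

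The cost at time $t$ is $L_{\theta_t}(z_t)$, where $\theta_t$ is revealed after $u_t$ has been applied. The parameter lies in a bounded convex subset $\Theta$ of a normed space, and $\Theta$ has more than one point. It may be a vector of prices. It may also be the cost function itself, modulo constants, with the norm $\sup\|\nabla L\|$. The path length and the squared path length of the costs are
$$P_T:=\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|,\qquad Q_T:=\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|^2 .$$

**Assumption 1.** The map $f$ is smooth. There is $l>0$ such that
$$\|\nabla L_\theta(z)\|\le l,\qquad\|\nabla L_\theta(z)-\nabla L_{\theta'}(z')\|\le l\big(\|z-z'\|+\|\theta-\theta'\|\big)$$
for all $\theta,\theta'\in\Theta$ and all $z,z'$ in an open ball containing $\mathcal Z$.

## 3 The OCO-RG framework and its action

At time $t$, the OCO algorithm selects a reference $r_t$ in a compact set $\mathcal V\subset\mathbb R^o$, using $\theta_0,\dots,\theta_{t-1}$. The RG replaces it by $v_t\in\mathcal V$, and the input $u_t=g(x_t,v_t)$ is applied. The next two assumptions follow [1], with smoothness of $g$ added.

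### 3.1 Stabilizing feedback

Let $f_g(x,v):=f(x,g(x,v))$, and let $\Phi(x,v,t)$ be the state reached from $x$ after $t$ steps of $f_g(\cdot,v)$.

**Assumption 2.** The feedback $g$ is smooth, and there is an $l_h$-Lipschitz map $h:\mathcal V\to\mathbb R^n$ with $h(v)=f_g(h(v),v)$. There are a safe set $\mathcal O\subseteq\mathbb R^n\times\mathcal V$ and constants $c_\Phi\ge1$, $\lambda\in[0,1)$, and $\delta>0$ with the following properties.

- If $(x,v)\in\mathcal O$, then $(x,g(x,v))\in\mathcal Z$ and $\|\Phi(x,v,t)-h(v)\|\le c_\Phi\lambda^t\|x-h(v)\|$ for all $t$.
- If $v\in\mathcal V$ and $\|x-h(v)\|\le\delta$, then $(x,v)\in\mathcal O$.

### 3.2 Reference governor

**Assumption 3.** The initialization $v_0=r_0$ is fixed. For all references $r_1,r_2,\ldots\in\mathcal V$, the RG keeps $(x_t,v_t)\in\mathcal O$ for all $t\ge 0$. If $(x_t,r_t)\in\mathcal O$, then $v_t=r_t$. Otherwise, both of the following hold.

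- $\|r_t-v_t\|\le\big(1-\rho(\|v_t-v_{t-1}\|)\big)\|r_t-v_{t-1}\|$, where $\rho:\mathbb R_{\ge0}\to[0,1]$ is a fixed class $\mathcal K$ function.
- $\|v_t-v_{t-1}\|\ge\nu$ for every $\nu$ such that $(x_t,v)\in\mathcal O$ for all $v\in\mathcal V$ with $\|v-v_{t-1}\|\le\nu$.

### 3.3 Optimal steady states and their action

Define
$$\ell_\theta(x,v):=L_\theta(x,g(x,v)),\qquad L^s_\theta(v):=\ell_\theta(h(v),v),\qquad G_\theta(v):=L^s_\theta(v)-\min_{\mathcal V}L^s_\theta .$$

**Assumption 4.** There is $\mu>0$ such that each $L_\theta^s$ has a minimizer $\eta(\theta)\in\mathcal V$ with $G_\theta(v)\ge\mu\|v-\eta(\theta)\|^2$ for all $v\in\mathcal V$.

Convexity is not required, and the minimizer may lie on the boundary of $\mathcal V$. The optimal steady state is $\xi:=h(\eta)$, and we write $z^*:=(\xi,g(\xi,\eta))$. With $A:=\partial_xf_g(\xi,\eta)$, the *costate* is
$$p(\theta):=(I-A^\top)^{-1}\nabla_x\ell_\theta(\xi,\eta).\tag{3}$$
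A subscript $t$ on these quantities denotes evaluation at $\theta_t$.

**Lemma 1.** *Suppose Assumptions 1, 2, and 4 hold. Then $\eta$, $\xi$, $z^*$, and $p$ are well defined, bounded, and Lipschitz on $\Theta$.*

The proof is in Appendix A. Although (3) involves the feedback, $p$ often does not depend on it. Suppose that the steady-state equation has a Lagrange multiplier $\hat p$, that is,
$$\nabla_z\big[L_\theta(z)+\hat p^\top(f(z)-x)\big]=0\quad\text{at }z=z^*(\theta).\tag{4}$$
Then the chain rule gives $\nabla_x\ell_\theta=(I-A^\top)\hat p$, so $p=\hat p$ for every feedback.

**Definition 1.** The *action* of a Lipschitz curve $\gamma$ in $\Theta$ is
$$\mathcal A(\gamma):=-\int_\gamma p^\top d\xi .$$
We write $\mathcal A_T$ for the action of the polygonal path through $\theta_0,\dots,\theta_T$, and we set
$$c^\star:=\sup\big\{\mathcal A(\gamma)/|\gamma|\;:\;\gamma\text{ closed},\ |\gamma|>0\big\}.$$

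For a closed curve, the action is the sum of the signed areas enclosed in the $n$ planes $(\xi^i,p^i)$. Reversing a curve changes the sign of its action, and Lemma 1 gives $|\mathcal A(\gamma)|\le C|\gamma|$. Hence $0\le c^\star<\infty$.

### 3.4 OCO algorithm

The regret, path length, and squared path length of the OCO algorithm are
$$\mathcal R_T^{\rm OCO}:=\sum_{t=0}^TG_t(r_t),\qquad\mathcal R_T^{\rm PL}:=\sum_{t=1}^T\|r_t-r_{t-1}\|,\qquad\mathcal R_T^{\rm SPL}:=\sum_{t=1}^T\|r_t-r_{t-1}\|^2 .$$
We call the algorithm *linearly convergent* if, for some $\kappa\in[0,1)$, one of the following holds.

- (a) $G_{t-1}(r_t)\le\kappa\,G_{t-1}(r_{t-1})$ for all $t\ge1$.
- (b) $\|r_t-\eta_{t-1}\|\le\kappa\|r_{t-1}-\eta_{t-1}\|$ in some fixed norm for all $t\ge1$, and $G_\theta(v)\le C\|v-\eta(\theta)\|^2$ for all $\theta$ and $v$.

Condition (a) holds for $r_t=\eta_{t-1}$. It also holds for projected gradient descent with a suitable step size if $\mathcal V$ is convex and the $L^s_\theta$ are uniformly smooth and strongly convex [15]. Condition (b) covers the Q-linear algorithms of [1] when $h$ is smooth and the minimizers are interior.

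**Proposition 1.** *Suppose Assumptions 1, 2, and 4 hold. Every linearly convergent OCO algorithm satisfies $\mathcal R_T^{\rm OCO}\le C(1+Q_T)$.*

The proof is in Appendix A.

## 4 Regret analysis

**Definition 2.** The *dynamic regret* and the *hindsight regret* of an admissible trajectory are
$$\mathcal R_T:=\sum_{t=0}^T\Big(L_t(z_t)-\min_{\mathcal V}L_t^s\Big),\qquad\mathcal R_T^{\rm H}:=\sum_{t=0}^TL_t(z_t)-\inf_{z'\text{ admissible}}\sum_{t=0}^TL_t(z_t').$$
The *minimax regret* $\mathcal M_T(P,Q)$ is the infimum, over causal control algorithms that always satisfy (2), of the supremum of $\mathcal R_T$ over cost sequences with $P_T\le P$ and $Q_T\le Q$.

The analysis rests on two lemmas. The first shows that the squared path length controls how often the RG intervenes.

**Lemma 2.** *Suppose Assumptions 1–3 hold. For every reference sequence and $k\in\{1,2\}$,*
$$\sum_{t=0}^T\big(\|x_t-h(v_t)\|^k+\|v_t-r_t\|^k\big)\le C\Big(1+\sum_{t=1}^T\|r_t-r_{t-1}\|^k\Big).$$
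*Moreover, the number of times $t\le T$ with $v_t\ne r_t$ is at most $C(1+\mathcal R_T^{\rm SPL})$.*

The proof is in Appendix B. The case $k=1$ gives (1) for arbitrary reference sequences. The second lemma extracts the action from the regret. It uses the rotated cost and the total squared error,
$$\tilde L_\theta(z):=L_\theta(z)-L_\theta(z^*(\theta))+p(\theta)^\top(f(z)-x),\qquad E_T:=\sum_{t=0}^T\|z_t-z_t^*\|^2 .$$

**Lemma 3.** *Suppose Assumptions 1, 2, and 4 hold. Every admissible trajectory satisfies*
$$\Big|\mathcal R_T-\mathcal A_T-\sum_{t=0}^T\tilde L_t(z_t)\Big|\le C\big(1+Q_T+\sqrt{Q_TE_T}\big).$$

The proof is in Appendix C. We can now state what the system adds to the regret.

**Theorem 1.** *Suppose Assumptions 1–4 hold, and let $D_T:=1+Q_T+\mathcal R_T^{\rm SPL}$. For every OCO algorithm and cost sequence, the closed loop is admissible and*
$$\big|\mathcal R_T-\mathcal R_T^{\rm OCO}-\mathcal A_T\big|\le C\Big(D_T+\sqrt{D_T\,\mathcal R_T^{\rm OCO}}\Big),\tag{5}$$
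$$|\mathcal R_T-\mathcal A_T|\le C\big(1+Q_T+\mathcal R_T^{\rm OCO}\big).\tag{6}$$
*If the OCO algorithm is linearly convergent, then $|\mathcal R_T-\mathcal A_T|\le C(1+Q_T)$.*

The proof is in Appendix D. The bound (6) contains no path length of the OCO algorithm. To interpret the last statement, let the costs move around a closed curve $\gamma$ in steps of size $\varepsilon$. The long-run regret per lap is then $\mathcal A(\gamma)+O(\varepsilon)$. Neither a better RG nor a smaller speed removes the first term. If $\mathcal A(\gamma)>0$ and $\varepsilon$ is small, traversing the curve backwards makes the regret tend to $-\infty$.

**Remark 1 (Reversible costs).** Suppose the costs are random and each pair $(\theta_{t-1},\theta_t)$ has the same law as $(\theta_t,\theta_{t-1})$, as for a stationary reversible Markov chain. Each edge of the polygon then has zero expected action. Hence linearly convergent algorithms satisfy $|\mathbb E\mathcal R_T|\le C(1+\mathbb EQ_T)$.

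**Remark 2 (Role of the additional assumptions).** Neither smoothness nor quadratic growth can be dropped from (6). Take $x_{t+1}=u_t=r_t$, $x_0=r_0$, and a constant cost, so that $\mathcal A_T=Q_T=0$. For $L=|x-u|+u^2$ and $r_t=(-1)^t/\sqrt T$, we have $\mathcal R_T^{\rm OCO}\le2$ but $\mathcal R_T\ge2\sqrt T$. For $L=\det(x,u)$ with $x,u\in\mathbb R^2$, we have $\mathcal R_T^{\rm OCO}=0$, while $\mathcal R_T$ is twice the signed area swept by $r_t$.

Next, we ask whether a controller of a different structure can avoid the action. For this, steady-state operation should be optimal when the cost is constant. Otherwise, the benchmark could be beaten at a linear rate without any variation of the costs.

**Assumption 5.** There are $\sigma,K>0$ and, for each $\theta$, a function $S_\theta$ and a vector $s_\theta$ such that, for all $z=(x,u)\in\mathcal Z$,
$$S_\theta(f(z))-S_\theta(x)\le L_\theta(z)-L_\theta(z^*(\theta))-\sigma\|z-z^*(\theta)\|^2,$$
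$$\big|S_\theta(y)-s_\theta^\top(y-\xi(\theta))\big|\le K\|y-\xi(\theta)\|^2\quad\text{for }y\in\{x,f(z)\}.$$

This is strict dissipativity [10] with a quadratic rate, imposed on each frozen problem separately. No continuity of $S_\theta$ in $\theta$ is needed. The assumption holds with an affine $S_\theta$ if $f$ is linear, the costs are uniformly strongly convex, and (4) holds.

**Theorem 2.** *Suppose Assumptions 1, 2, 4, and 5 hold. For every cost sequence, every admissible trajectory satisfies*
$$\mathcal R_T\ge\mathcal A_T+\tfrac\sigma4E_T-C(1+Q_T).$$

The proof is in Appendix E. Since Theorem 2 also applies to trajectories chosen in hindsight, the action cancels when it is combined with Theorem 1.

**Corollary 1.** *Suppose Assumptions 1–5 hold. The OCO-RG framework satisfies $\mathcal R_T^{\rm H}\le C(1+Q_T+\mathcal R_T^{\rm OCO})$. For a linearly convergent OCO algorithm, $\mathcal R_T^{\rm H}\le C(1+Q_T)$.*

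For steps of size $\varepsilon$, the long-run loss per step is thus $O(\varepsilon^2)$, whereas a path length bound gives $O(\varepsilon)$. This is consistent with the lower bound in [3], because $P_T$ and $Q_T$ are comparable for steps of order one. The two theorems also determine the minimax regret.

**Theorem 3.** *Suppose Assumptions 1–5 hold. For all $T\ge1$, $P\in(0,\infty]$, and $Q>0$,*
$$\Big|\mathcal M_T(P,Q)-c^\star\min\big\{P,\sqrt{TQ}\big\}\Big|\le C(1+Q).$$
*The upper bound is attained by the OCO-RG framework with any linearly convergent OCO algorithm. The lower bound holds even for controllers that know all costs in advance.*

The proof is in Appendix F. The following result helps to evaluate the constant.

**Proposition 2.** *Suppose Assumptions 1, 2, and 4 hold.*

1. *We have $c^\star=0$ if $p$ is constant, or if $(\xi,p)$ is a Lipschitz function of a single scalar Lipschitz function of $\theta$.*
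2. *Let $\Theta\subset\mathbb R^d$ carry the Euclidean norm, and let $\Omega:=(\partial_\theta\xi)^\top\partial_\theta p-(\partial_\theta p)^\top\partial_\theta\xi$. If $\xi$ and $p$ are continuously differentiable near an interior point at which $\Omega\ne0$, then $c^\star>0$. If they are affine and $\Theta$ is a ball of radius $R$, then $c^\star=R\|\Omega\|/2$.*

The proof is in Appendix G. When $c^\star=0$, only the term of order $Q$ remains. This order cannot be improved, and neither can the one in Corollary 1.

**Proposition 3.** *Suppose Assumptions 1–5 hold, $\nabla L_\theta$ is affine in $\theta$, and $\eta$ is not constant. Let $0<Q\le T$. For every causal control algorithm satisfying (2), the suprema of $\mathcal R_T$ and of $\mathcal R_T^{\rm H}$ over sequences with $Q_T\le Q$ are both at least $cQ-C$.*

The proof is in Appendix H. Finally, a nonconvex steady-state cost may violate Assumption 4 because its global minimizer jumps between two wells. We say that there is a *tie* at $\theta^0$ if the following conditions hold.

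- $L^s_{\theta^0}$ has two minimizers, whose steady-state pairs $z^\pm=(x^\pm,u^\pm)$ satisfy $x^+\ne x^-$.
- For some unit vector $e$ and all small $|s|$, we have $\theta^0+se\in\Theta$ and $L_{\theta^0+se}=L_{\theta^0}+sF$, where $F(z^+)\ne F(z^-)$.
- For some $\sigma>0$, all admissible trajectories satisfy
$$\sum_{t=0}^T\big(L_{\theta^0}(z_t)-L_{\theta^0}(z^\pm)\big)\ge\sigma\sum_{t=0}^T\operatorname{dist}(z_t,\{z^+,z^-\})^2-C.$$

An example is $f(x,u)=u$ on $\mathcal Z=[-2,2]^2$ with $L_\theta=(u^2-1)^2+(x-u)^2+\theta u$ and $\theta^0=0$.

**Proposition 4.** *Suppose Assumptions 1–3 hold and $0<\varepsilon\le1$. Then $\mathcal M_T(\infty,T\varepsilon^2)\le C(1+T\sqrt\varepsilon)$. If there is a tie, then $\mathcal M_T(\infty,T\varepsilon^2)\ge cT\sqrt\varepsilon-C$ for all sufficiently small $\varepsilon$.*

The proof is in Appendix I. For costs whose root-mean-square step is at most $\varepsilon$, we thus have three regimes, each under the hypotheses stated above.

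| Optimal steady state | Minimax regret per step, up to $O(1/T)$ |
|---|---|
| unique, $c^\star=0$ | of order $\varepsilon^2$ |
| unique, $c^\star>0$ | $c^\star\varepsilon+O(\varepsilon^2)$ |
| tie | of order $\sqrt\varepsilon$ |

## 5 Examples

### 5.1 OCO with memory

Let $f(x,u)=u$, $g(x,v)=v$, $\mathcal Z=[-1,2]^2$, $\mathcal V=[0,1]$, and $\mathcal O=[-1,2]\times\mathcal V$. For $\theta=(a,b)\in[0,1]^2$, let
$$L_\theta(x,u)=\tfrac12(x-a)^2+\tfrac12(u-b)^2 .$$
Then $\xi=(a+b)/2$, $p=(b-a)/2$, and $\tilde L_\theta=\frac12\|z-z^*\|^2$. Assumptions 1–5 hold, and the action of a closed curve is half of its signed area in the $(a,b)$-plane.

This can be checked directly. Let $\theta_t$ rotate on a circle of radius $R$ by a small angle $\omega$ per step, and let $r_t=\eta_{t-1}$. The long-run regret per step is exactly
$$\tfrac{R^2}4\big(\sin2\omega-\sin\omega+2-\cos\omega-\cos2\omega\big)=\tfrac{R^2}4\,\omega+O(\omega^2),$$
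which is negative for slow clockwise rotation.

To compute $c^\star$, recall that the signed area is the integral of the winding number. This integer-valued function vanishes outside $\Theta$ and has total variation at most $|\gamma|$. By the coarea formula, the signed area is at most $|\gamma|$ divided by the Cheeger constant of $\Theta$, the least ratio of perimeter to area among its subsets. For the unit square, this constant is $2+\sqrt\pi$, attained by rounding the corners with radius $1/(2+\sqrt\pi)$ [16]. Therefore
$$\mathcal M_T(\infty,Q)=\frac{\sqrt{TQ}}{4+2\sqrt\pi}+O(1+Q).$$
The leading term is forced by costs that run counterclockwise around the rounded square.

### 5.2 Chemical reactor

The reactor studied in [1] has concentration $y$, temperature $\vartheta$, and dynamics $f(x,u)=x+0.1\,\varphi(x,u)$, where
$$\varphi=\begin{bmatrix}(1-y)/20-300\,y\,e^{-5/\vartheta}\\(0.3947-\vartheta)/20+300\,y\,e^{-5/\vartheta}-0.117\,u\,(\vartheta-0.3816)\end{bmatrix}.$$
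The reference is the temperature, with $\mathcal V=[0.4,0.85]$. Consider the costs $q(y-\bar y)^2+\beta u^2$, where $\beta$ is a coolant price. In [1], $q$ and $\bar y$ vary and $\beta=1$. We take Assumptions 2–4 and interior minimizers as hypotheses here. Assumption 5 is not used.

The steady states form a regular curve, so (4) holds. Its $(\vartheta,u)$-components read
$$0.1\,p^\top\partial_{(\vartheta,u)}\varphi=-\begin{bmatrix}0&2\beta u\end{bmatrix}.$$
The Jacobian is triangular and invertible, and neither $q$ nor $\bar y$ appears. Hence $p/\beta$ is a smooth function of the optimal concentration $y^*$ alone, and
$$\mathcal A(\gamma)=\int_\gamma\beta\,\psi(y^*)\,dy^*$$
for a smooth function $\psi$.

For a fixed coolant price, it follows that $c^\star=0$. For the cost family of [1], linearly convergent algorithms therefore satisfy $|\mathcal R_T|\le C(1+Q_T)$.

A varying coolant price changes this. At $y^*=1/2$, we obtain $p\approx\beta\,(407,627)$ and $d\xi/dy^*\approx(1,-0.264)$, so $\psi(1/2)\approx-241\neq0$. Since $\partial y^*/\partial\bar y\ne0$, small circles in the $(\beta,\bar y)$-plane around such an operating point have nonzero action. When they are traversed slowly, the regret is proportional to the path length to leading order, with a sign given by the orientation.

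## 6 Conclusion

For smooth costs with quadratic growth, a dynamical system adds a signed area to the regret of an OCO algorithm. Under strict dissipativity, this area is unavoidable. It determines the leading constant of the minimax regret, and it cancels against the optimal trajectory in hindsight. Thus the modular design of [1] loses nothing to first order in the speed of the costs.

The choice of components does affect the remainder, which can dominate when the costs change quickly. We have not determined its optimal coefficient. In addition, the margin $\delta$ in Assumption 2 excludes pure state constraints that are active at the optimal steady state. Both points are left for future work.

## Appendices

### A Proofs of Lemma 1 and Proposition 1

For $F:=L_\theta-L_{\theta'}$, Assumption 1 gives
$$|F(z)-F(z')|\le l\,\|\theta-\theta'\|\,\|z-z'\|,\qquad z,z'\in\mathcal Z.\tag{7}$$

*Lemma 1.* Write $\eta'=\eta(\theta')$. The map $v\mapsto(h(v),g(h(v),v))$ is Lipschitz with values in $\mathcal Z$. By Assumption 4 and (7),
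$$2\mu\|\eta-\eta'\|^2\le G_\theta(\eta')+G_{\theta'}(\eta)=F(z^*(\theta'))-F(z^*(\theta))\le C\|\theta-\theta'\|\,\|\eta-\eta'\|.$$
Hence $\eta$, $\xi$, and $z^*$ are Lipschitz, and
$$0\le G_{\theta'}(\eta(\theta))\le C\|\theta-\theta'\|^2.\tag{8}$$
The stability estimate in Assumption 2 holds on a ball around $\xi$. Linearizing it at $\xi$ gives $\|A^t\|\le c_\Phi\lambda^t$, so $\|(I-A^\top)^{-1}\|\le c_\Phi/(1-\lambda)$. Since $A$ is Lipschitz in $\theta$, so is this inverse. Both factors in (3) are therefore bounded and Lipschitz. ∎

*Proposition 1.* In case (a), we use (7), Assumption 4, and $L_{t-1}^s(r_t)-L_{t-1}^s(\eta_t)\le G_{t-1}(r_t)$ to get
$$G_t(r_t)\le\kappa\,G_{t-1}(r_{t-1})+C\|\theta_t-\theta_{t-1}\|\sqrt{G_t(r_t)}.$$
Summing yields $(1-\kappa)\mathcal R_T^{\rm OCO}\le C+C(Q_T\mathcal R_T^{\rm OCO})^{1/2}$, and the claim follows.

In case (b), we have $\|r_t-\eta_t\|\le\kappa\|r_{t-1}-\eta_{t-1}\|+\|\eta_t-\eta_{t-1}\|$. Minkowski's inequality and Lemma 1 give $\sum_t\|r_t-\eta_t\|^2\le C(1+Q_T)$. The upper bound on $G_\theta$ completes the proof. ∎

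### B Proof of Lemma 2

Let
$$d_t:=\|x_t-h(v_t)\|,\quad b_t:=\|v_t-r_t\|,\quad a_t:=\|v_t-v_{t-1}\|,\quad s_t:=\|r_t-r_{t-1}\|.$$
By compactness, all of these are bounded by some $\bar d>0$. Fix $N\ge1$ with $c_\Phi\lambda^N\le\min\{1/2,\delta/(2\bar d)\}$.

The states $x_{t+j}$ and $\Phi(x_t,v_t,j)$ lie in a fixed bounded set, on which $f_g$ is Lipschitz. Comparing them for $j=1,\dots,N$, and using that $h$ is Lipschitz, gives a constant $C_1$ with
$$d_{t+N}\le c_\Phi\lambda^Nd_t+C_1\sum_{i=t+1}^{t+N}a_i.\tag{9}$$

Set $\nu:=\delta/(2C_1N+4l_h)$. We claim that every window $\{t+1,\dots,t+N\}$ contains an index $i$ with $v_i=r_i$ or $a_i\ge\nu$. Suppose not, and let $i=t+N$. Every $v\in\mathcal V$ within distance $\nu$ of $v_{i-1}$ is within $2\nu$ of $v_i$. By (9),
$$\|x_i-h(v)\|\le\delta/2+C_1N\nu+2l_h\nu=\delta,$$
so $(x_i,v)\in\mathcal O$. As $v_i\ne r_i$, Assumption 3 gives $a_i\ge\nu$, a contradiction.

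Assumption 3 implies $b_i\le b_{i-1}+s_i$ for every $i$. At the index provided by the claim, the right-hand side may be multiplied by $1-\rho(\nu)$. Hence
$$b_{t+N}\le(1-\rho(\nu))\,b_t+\sum_{i=t+1}^{t+N}s_i.$$
Let $\|\cdot\|_k$ denote the $\ell_k$-norm over times up to $T$. Minkowski's inequality gives $\rho(\nu)\|b\|_k\le N\bar d+N\|s\|_k$. Since $a_t\le b_t+b_{t-1}+s_t$, we also have $\|a\|_k\le C(1+\|s\|_k)$. In the same way, (9) gives $\frac12\|d\|_k\le N\bar d+C_1N\|a\|_k$. This proves the first statement.

If $v_t\ne r_t$, then $(x_t,r_t)\notin\mathcal O$, and thus $\delta<\|x_t-h(r_t)\|\le d_t+l_hb_t$. Squaring and summing over these times proves the second statement. ∎

### C Proof of Lemma 3

By Lemma 1, any Lipschitz curve $\gamma$ from $\theta$ to $\theta'$ satisfies
$$\big|\mathcal A(\gamma)+p(\theta)^\top(\xi(\theta')-\xi(\theta))\big|\le C|\gamma|^2.\tag{10}$$
By the definition of the rotated cost,
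$$\mathcal R_T-\sum_{t=0}^T\tilde L_t(z_t)=\sum_{t=0}^Tp_t^\top(x_t-x_{t+1}),\qquad x_{T+1}:=f(z_T).$$
The term $t=T$ is bounded. With $e_t:=x_t-\xi_t$, summation by parts shows that the other terms add up to
$$-\sum_{t=1}^Tp_{t-1}^\top(\xi_t-\xi_{t-1})+\sum_{t=1}^T(p_t-p_{t-1})^\top e_t+p_0^\top e_0-p_T^\top e_T .$$
By (10), the first term differs from $\mathcal A_T$ by at most $CQ_T$. By Lemma 1 and the Cauchy–Schwarz inequality, the second is at most $C\sqrt{Q_TE_T}$ in absolute value. The last two terms are bounded. ∎

### D Proof of Theorem 1

Admissibility follows from $(x_t,v_t)\in\mathcal O$. Let $\tilde\ell_t(x,v):=\tilde L_t(x,g(x,v))$. The steady-state equation and (3) give
$$\tilde\ell_t(h(v),v)=G_t(v),\qquad\nabla_x\tilde\ell_t(\xi_t,\eta_t)=0.$$
The gradient $\nabla_x\tilde\ell_t$ is Lipschitz on $\mathcal O$, uniformly in $\theta_t$. With $d_t$ and $b_t$ as in Appendix B, we claim that
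$$|\tilde L_t(z_t)-G_t(v_t)|\le C\,d_t\big(d_t+\|v_t-\eta_t\|\big).\tag{11}$$
If $d_t\le\delta$, this follows by integrating the gradient along the segment from $(h(v_t),v_t)$ to $(x_t,v_t)$, which lies in $\mathcal O$. If $d_t>\delta$, it holds because the left-hand side is bounded.

Assumption 4 gives $\|v_t-\eta_t\|\le b_t+\sqrt{G_t(r_t)/\mu}$. Moreover, $\|z_t-z_t^*\|\le C(d_t+\|v_t-\eta_t\|)$. Lemma 2 therefore implies
$$\sum_td_t^2\le CD_T,\qquad E_T+\sum_t\|v_t-\eta_t\|^2\le C\big(D_T+\mathcal R_T^{\rm OCO}\big).$$
Since $G_t$ is bounded, the second statement of Lemma 2 gives $\sum_t|G_t(v_t)-G_t(r_t)|\le CD_T$. Summing (11) and applying the Cauchy–Schwarz inequality, we obtain
$$\Big|\sum_t\tilde L_t(z_t)-\mathcal R_T^{\rm OCO}\Big|\le C\Big(D_T+\sqrt{D_T\,\mathcal R_T^{\rm OCO}}\Big).$$
Together with Lemma 3 and the bound on $E_T$, this proves (5).

Next, we have $\|r_t-r_{t-1}\|\le\|r_t-\eta_t\|+\|\eta_t-\eta_{t-1}\|+\|\eta_{t-1}-r_{t-1}\|$. Assumption 4 and Lemma 1 then give $\mathcal R_T^{\rm SPL}\le C(Q_T+\mathcal R_T^{\rm OCO})$, so (5) implies (6). The last statement follows from Proposition 1. ∎

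### E Proof of Theorem 2

*Step 1: the frozen problem.* By Assumptions 2 and 5, the function
$$x\mapsto\ell_\theta(x,\eta)-\ell_\theta(\xi,\eta)+S_\theta(x)-S_\theta(f_g(x,\eta))$$
is nonnegative near $\xi$. It vanishes and is differentiable at $\xi$. Hence $\nabla_x\ell_\theta(\xi,\eta)+(I-A^\top)s_\theta=0$, that is, $s_\theta=-p(\theta)$. With $W_\theta(y):=S_\theta(y)+p(\theta)^\top(y-\xi(\theta))$, Assumption 5 becomes
$$\tilde L_\theta(z)\ge\sigma\|z-z^*(\theta)\|^2+W_\theta(f(z))-W_\theta(x),\qquad|W_\theta(y)|\le K\|y-\xi(\theta)\|^2.\tag{12}$$

*Step 2: the error caused by freezing.* With $F:=L_\theta-L_{\theta'}$, we have the identity
$$\tilde L_\theta(z)-\tilde L_{\theta'}(z)=F(z)-F(z^*(\theta))-G_{\theta'}(\eta(\theta))+(p(\theta)-p(\theta'))^\top(f(z)-x).$$
Since $z^*(\theta)$ is a steady state, $\|f(z)-x\|\le C\|z-z^*(\theta)\|$. Thus (7), (8), and Lemma 1 give
$$|\tilde L_\theta(z)-\tilde L_{\theta'}(z)|\le C\|\theta-\theta'\|\big(\|z-z^*(\theta)\|+\|\theta-\theta'\|\big).\tag{13}$$

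*Step 3: changing the frozen parameter only when the error is small.* Let $m_t:=\|z_t-z_t^*\|$, and put $\theta_{T+1}:=\theta_T$ and $m_{T+1}:=\|x_{T+1}-\xi_T\|$. Fix an integer $B\ge12K/\sigma$, and let $J:=\lfloor T/B\rfloor$. For $j=1,\dots,J$, let $t_j$ minimize $m_t$ over $(j-1)B<t\le jB$. Set $t_0:=0$ and $t_{J+1}:=T+1$. Then $t_{j+1}-t_j\le2B$. With $w_j:=\sum_{t=t_j+1}^{t_{j+1}}\|\theta_t-\theta_{t-1}\|$, we have
$$\sum_{j=1}^Jm_{t_j}^2\le\frac{E_T}B,\qquad\sum_{j=0}^Jw_j^2\le2BQ_T.\tag{14}$$

Consider $t_j\le t<t_{j+1}$, and let $\theta':=\theta_{t_j}$. Lemma 1 gives $\|z_t-z^*(\theta')\|^2\ge m_t^2-Cw_jm_t$. By (13), (12), and Young's inequality,
$$\tilde L_t(z_t)\ge\tfrac{3\sigma}4m_t^2-Cw_j^2+W_{\theta'}(x_{t+1})-W_{\theta'}(x_t).$$
Over the block, the last two terms telescope to
$$W_{\theta'}(x_{t_{j+1}})-W_{\theta'}(x_{t_j})\ge-2Km_{t_{j+1}}^2-Km_{t_j}^2-Cw_j^2 .$$
We sum over all blocks, use (14), and note that $m_0$ and $m_{T+1}$ are bounded. This yields
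$$\sum_{t=0}^T\tilde L_t(z_t)\ge\Big(\frac{3\sigma}4-\frac{3K}B\Big)E_T-C(1+B^2Q_T)\ge\frac\sigma2E_T-C(1+Q_T).$$
The result follows from Lemma 3 and $C\sqrt{Q_TE_T}\le\frac\sigma4E_T+\frac{C^2}\sigma Q_T$. ∎

### F Proof of Theorem 3

Let $\Lambda:=\min\{P,\sqrt{TQ}\}$.

*Upper bound.* By the Cauchy–Schwarz inequality, every sequence within the two budgets has $P_T\le\Lambda$. Close its polygon by the segment from $\theta_T$ to $\theta_0$, which has bounded length and action. The definition of $c^\star$ gives $\mathcal A_T\le c^\star\Lambda+C$. Theorem 1 then yields $\mathcal R_T\le c^\star\Lambda+C(1+Q)$.

*Lower bound.* Choose a closed curve $\gamma$ with $\mathcal A(\gamma)/|\gamma|\ge c^\star-1/\Lambda$. Parameterize it by arc length and extend it periodically. The average of $\mathcal A(\gamma|_{[s,s+\Lambda]})$ over $s\in[0,|\gamma|]$ equals $\Lambda\mathcal A(\gamma)/|\gamma|$. Hence, for some $s$, this arc has action at least $c^\star\Lambda-1$.

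Set $\theta_t:=\gamma(s+t\Lambda/T)$. Then $P_T\le\Lambda\le P$ and $Q_T\le\Lambda^2/T\le Q$. Applying (10) to each of the $T$ subarcs and to its chord gives
$$\mathcal A_T\ge c^\star\Lambda-1-C\Lambda^2/T.$$
By Theorem 2, every admissible trajectory has $\mathcal R_T\ge c^\star\Lambda-C(1+Q)$ on this one sequence. ∎

### G Proof of Proposition 2

*Part 1.* The case of constant $p$ is immediate. Otherwise, write $\xi=\bar\xi\circ\chi$ and $p=\bar p\circ\chi$ with scalar $\chi$, and let $H$ be a primitive of $-\bar p^\top\bar\xi'$ on the interval $\chi(\Theta)$. Then
$$H(b)-H(a)=-\bar p(a)^\top(\bar\xi(b)-\bar\xi(a))+O(|b-a|^2).$$
Divide a closed curve into $N$ arcs of equal length and apply (10) to each. The values of $H$ telescope, so $|\mathcal A(\gamma)|\le C|\gamma|^2/N$. Letting $N\to\infty$ gives $\mathcal A(\gamma)=0$.

*Part 2.* In the affine case, place the origin at the center of the ball. Exact differentials integrate to zero over a closed curve, so
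$$\mathcal A(\gamma)=\tfrac12\oint_\gamma\theta^\top\Omega\,d\theta\le\tfrac12R\,\|\Omega\|\,|\gamma|.$$
If $\Omega\ne0$, choose unit vectors $a,b$ with $\Omega b=\|\Omega\|a$. They are orthogonal because $\Omega$ is skew-symmetric. The circle $R(a\cos s+b\sin s)$ has action $\pi R^2\|\Omega\|$ and attains the bound. In the continuously differentiable case, such a circle around the given point has action $\pi R^2\|\Omega\|+o(R^2)$, which is positive for small $R$. ∎

### H Proof of Proposition 3

Choose $\theta^\pm$ with $\eta(\theta^+)\ne\eta(\theta^-)$, and let $\theta^0$ be their midpoint. After relabeling, $\Delta:=G_{\theta^+}(\eta(\theta^0))>0$. Additive constants do not affect either regret, so we normalize $L_\theta(z^*(\theta^0))=0$ for all $\theta$. Then $L_{\theta^+}+L_{\theta^-}=2L_{\theta^0}$.

Let $N:=\lfloor Q/(2+2\operatorname{diam}(\Theta)^2)\rfloor\le T$. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $\{\theta^+,\theta^-\}$, and set $\theta_t=\theta^0$ at all other times. Every realization has $Q_T\le Q$. For a causal algorithm, $z_t$ is independent of $\theta_t$. Hence, by Assumption 5,
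$$\mathbb E\sum_tL_t(z_t)=\mathbb E\sum_tL_{\theta^0}(z_t)\ge-C.$$
The optimal steady-state cost is $-\Delta$ at $\theta^+$ and nonpositive otherwise. Thus $\mathbb E\mathcal R_T\ge N\Delta/2-C$.

For the hindsight regret, form $\lfloor N/B\rfloor$ disjoint blocks of $B$ consecutive times in $\{1,\dots,N\}$. Let $n_+$ be the number of blocks on which $\theta_t\equiv\theta^+$. For $t\ge1$, feed the RG with $r_t=\eta(\theta^+)$ on these blocks and with $r_t=\eta(\theta^0)$ elsewhere. By Lemma 2 with $k=1$, the resulting admissible trajectory costs at most
$$-n_+B\Delta+C_2(1+n_+),$$
where $C_2$ does not depend on $B$. Fix $B$ with $B\Delta\ge C_2+1$. Then
$$\mathbb E\mathcal R_T^{\rm H}\ge\mathbb En_+-C=2^{-B}\lfloor N/B\rfloor-C.$$
Both expectations are at least $cQ-C$, and each is a lower bound on the corresponding supremum. ∎

### I Proof of Proposition 4

*Upper bound.* We use the OCO-RG framework with a hysteresis rule. Keep $r_t=r_{t-1}$ if $G_{t-1}(r_{t-1})\le\sqrt\varepsilon$, and otherwise reset $r_t$ to a minimizer of $L^s_{t-1}$. By (7), $|G_t(v)-G_{t-1}(v)|\le C\|\theta_t-\theta_{t-1}\|$ for all $v$. Therefore
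$$\mathcal R_T^{\rm OCO}\le C+T\sqrt\varepsilon+CP_T.$$
Between consecutive resets, the gap of the current reference grows from $0$ to more than $\sqrt\varepsilon$. There are thus at most $1+CP_T/\sqrt\varepsilon$ resets, and each adds at most $\operatorname{diam}\mathcal V$ to $\mathcal R_T^{\rm PL}$. Since $P_T\le T\varepsilon$, the claim follows from (1).

*Lower bound.* Let $N:=\lceil\varepsilon^{-1/2}\rceil$ and $\theta_t:=\theta^0+s_te$. Here $s_t$ is the triangle wave that starts at $0$ and has increments $\pm\varepsilon$, amplitude $N\varepsilon$, and period $4N$. For small $\varepsilon$, this sequence lies in $\Theta$ and has $Q_T=T\varepsilon^2$.

Given an admissible trajectory, let $\hat z_t\in\{z^+,z^-\}$ be nearest to $z_t$, and let $m_t:=\|z_t-\hat z_t\|$. Call $t$ *wrong* if $s_tF(\hat z_t)>\min_\pm s_tF(z^\pm)$, and let $\Delta:=|F(z^+)-F(z^-)|$. The function $F$ is Lipschitz by (7), and $\min_{\mathcal V}L_t^s\le\min_\pm L_t(z^\pm)$. The definition of a tie and Young's inequality give
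$$\mathcal R_T\ge-C+\sum_{t=0}^T\Big(\tfrac\sigma2m_t^2+\Delta|s_t|\,\mathbf 1_{\{t\text{ wrong}\}}-Cs_t^2\Big).$$

Consider one complete period. If $\hat z_t$ is constant on it, the wrong times contribute $\Delta N^2\varepsilon\ge\Delta$. Otherwise, $\hat z_t\ne\hat z_{t+1}$ for two consecutive times in the period. Since $x_{t+1}=f(z_t)$ and $f(z^\pm)=x^\pm$, we then have
$$\|x^+-x^-\|\le m_{t+1}+Cm_t,$$
so $m_t^2+m_{t+1}^2\ge c$.

The negative terms add up to at most $CN^3\varepsilon^2\le C\sqrt\varepsilon$ per period. For small $\varepsilon$, each of the $\lfloor T/(4N)\rfloor$ complete periods therefore contributes at least a positive constant, and the remaining times contribute at least $-C$. This gives $\mathcal R_T\ge cT\sqrt\varepsilon-C$. ∎

## References

[1] M. Nonhoff, J. Köhler, and M. A. Müller. Online convex optimization for constrained control of nonlinear systems. arXiv preprint, December 2024.

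[2] E. Garone, S. Di Cairano, and I. Kolmanovsky. Reference and command governors for systems with constraints: A survey on theory and applications. *Automatica*, 75, 2017.

[3] Y. Li, X. Chen, and N. Li. Online optimal control with linear dynamics and predictions: Algorithms and regret analysis. *NeurIPS*, 2019.

[4] A. Karapetyan, D. Bolliger, A. Tsiamis, E. C. Balta, and J. Lygeros. Online linear quadratic tracking with regret guarantees. arXiv:2303.10260, 2023.

[5] M. Nonhoff, M. T. Al Torshan, and M. A. Müller. Robust control of constrained linear systems using online convex optimization and a reference governor. arXiv:2601.23160, 2026.

[6] Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

[7] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. *NeurIPS*, 2017.

[8] G. Goel and B. Hassibi. Online estimation and control with optimal pathlength regret. arXiv:2110.12544, 2021.

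[9] M. Diehl, R. Amrit, and J. B. Rawlings. A Lyapunov function for economic optimizing model predictive control. *IEEE Trans. Automat. Control*, 56, 2011.

[10] D. Angeli, R. Amrit, and J. B. Rawlings. On average performance and stability of economic model predictive control. *IEEE Trans. Automat. Control*, 57, 2012.

[11] M. L. Weitzman. On the welfare significance of national product in a dynamic economy. *Quart. J. Econ.*, 90, 1976.

[12] M. V. Berry. Quantal phase factors accompanying adiabatic changes. *Proc. R. Soc. Lond. A*, 392, 1984.

[13] K. Brandner and K. Saito. Thermodynamic geometry of microscopic heat engines. *Phys. Rev. Lett.*, 124, 2020.

[14] G. Contreras, R. Iturriaga, G. P. Paternain, and M. Paternain. Lagrangian graphs, minimizing measures and Mañé's critical values. *Geom. Funct. Anal.*, 8, 1998.

[15] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

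[16] B. Kawohl and T. Lachand-Robert. Characterization of Cheeger sets for convex subsets of the plane. *Pacific J. Math.*, 225, 2006.
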